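# Online Bayesian phylogenetic inference: a square-root law for Sequential Monte Carlo at fixed sequence length

Claude

*Autonomous unpublished manuscript*

## Abstract

Online phylogenetic Sequential Monte Carlo updates a population of trees by attaching each new sequence, resampling, and making Markov chain moves. Bounds on its effective sample size are known that do not deteriorate with the number $n$ of taxa. They leave open how much work is needed to keep the particles close to the posterior.

We determine the required number of moves up to a logarithmic factor, for a fixed sequence length, a reversible substitution model, a uniform prior on rooted topologies and independent exponential branch lengths. Suppose that $K$ particles start as independent posterior samples on sufficiently many taxa, and that new taxa are attached from their exact conditional distribution. For an explicit local kernel, $O(\sqrt{n\log(Kn)})$ moves per particle and per arrival keep the law of each particle close to the posterior at all times, for every stream of sequences. With $m\le c\sqrt{n/\log(Kn)}$ lazy reversible local moves of any kind, a population started at $n$ taxa misses almost all of the posterior after at most $n/m$ arrivals, with high probability. Its effective sample size meanwhile stays above $0.99K$. In particular, a bounded number of moves requires exponentially many particles. For almost every IID stream, the failure affects topologies even if branch lengths are refreshed for free. The constants depend on the sequence length.

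## 1 Background and main results

Sequence collections grow continually, and repeating a Bayesian phylogenetic analysis after each addition is expensive. Dinh, Darling and Matsen (2018) proposed to reuse the previous analysis through Online Phylogenetic Sequential Monte Carlo (OPSMC). Related samplers were developed by Fourment et al. (2018) and Everitt et al. (2020). Gill et al. (2020) instead insert new taxa into a single Markov chain Monte Carlo (MCMC) run, and report large reductions in burn-in.

Dinh et al. proved that OPSMC is consistent as the number of particles tends to infinity. Under regularity assumptions, they also bounded the limiting ratio of effective sample size (ESS) to particle number from below. Their bound depends on the sequence length but not on the number of taxa, which suggests that OPSMC may avoid the curse of dimensionality. However, the ESS describes one update and does not control the accumulation of error. It also does not decide between the two designs those authors discuss: many particles with little MCMC, or few particles with much MCMC.

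Here we settle these questions at fixed sequence length, under a standard prior with independent branch lengths. For exact conditional attachment and an exact initial sample, our results are as follows.

1. **About $\sqrt n$ moves per arrival suffice.** An explicit local kernel gives a total variation guarantee that is uniform in time and holds for arbitrary data, even with one particle (Theorem 3.1).
2. **About $\sqrt n$ moves are necessary.** With $m\ll\sqrt{n/\log n}$ lazy reversible local moves, accuracy requires $\exp(cn/m^2)$ particles, whatever the data. The ESS does not reveal the failure (Theorem 3.2).
3. **Branch length updates do not remove the obstruction.** For almost every IID stream, the same lower bound applies to topological rearrangements alone (Theorem 3.3).

The upper bound uses a kernel with relaxation time of order $n$ on the posterior of every alignment of the given length. No local reversible kernel has a smaller order (Theorem 4.3). Following the posterior therefore costs roughly the square root of a relaxation time per sequence.

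General finite-sample bounds for SMC, such as those of Marion, Mathews and Schmidler (2023), take a mixing estimate as input and run the kernel for a mixing time at each step. Le Fay, Chopin and Vihola (2026) and Golowich et al. (2026) give further complexity bounds, including lower bounds for constructed examples. Beskos, Crisan and Jasra (2014) treat product targets in high dimension. On tree space, sharp mixing results are available for the uniform distribution (Aldous, 2000; Schweinsberg, 2002; Diaconis and Holmes, 2002; Féray and Teyssier, 2026). Results with data include slow mixing for long mixture alignments (Mossel and Vigoda, 2006) and rapid mixing for data from trees with very short branches (Štefankovič and Vigoda, 2011). We know of no earlier time-uniform error bound or particle lower bound for OPSMC.

## 2 Mathematical setting

### 2.1 Trees and posteriors

Sequences belong to $\mathcal A=\Omega^S$, where $2\le|\Omega|<\infty$ and $S\ge1$. Sites evolve independently under an irreducible reversible rate matrix. Let $G_l(a,b)$ be the probability that sequence $a$ becomes $b$ along a branch of length $l$, and let $\omega$ be the stationary law on $\mathcal A$. Unless stated otherwise, the stream $\psi_1,\psi_2,\ldots\in\mathcal A$ is arbitrary. The empirical distribution of its first $n$ terms is $p_n$.

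For $n\ge2$, let $\mathcal T_n$ be the space of rooted binary trees on taxa $1,\dots,n$, with a stem above the root and positive lengths on all $2n-1$ edges. The prior is uniform on topologies, with independent $\mathrm{Exp}(\lambda)$ lengths. The posterior is $\pi_n$. Dinh et al. use unrooted trees with bounded lengths. We leave lengths unbounded because deleting a taxon merges two edges. Put

$$W(a,b)=\int_0^\infty \lambda e^{-\lambda l}G_l(a,b)\,dl,\qquad W_{\min}=\min_{a,b}W(a,b)>0 .$$

Positive constants $c,C$ may change from line to line. They depend only on $S$, the rate matrix and $\lambda$, except where indicated. Norms are taken in $L^2$ of the relevant posterior.

### 2.2 The online sampler

Let $\varrho:\mathcal T_{n+1}\to\mathcal T_n$ delete the last taxon. A *proposal* is a kernel $Q_n$ such that $Q_n(t,\cdot)$ is supported on $\varrho^{-1}(t)$ and the weight $h_n=d\pi_{n+1}/d(\pi_nQ_n)$ exists.

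OPSMC starts with $K$ independent draws from $\pi_{n_0}$. It passes from generation $n$ to generation $n+1$ in three steps.

1. Extend each particle independently using $Q_n$.
2. Resample $K$ particles multinomially, with weights $h_n$.
3. Apply $m_{n+1}$ Markov moves independently to each particle.

The ESS of this update is $(\sum h_n)^2/\sum h_n^2$, with sums over the extended particles. Let $\Lambda_n$ be the product of the average weights up to generation $n$, so that $\Lambda_{n_0}=1$. It is the ratio of the usual marginal likelihood estimate to its true value.

The *exact proposal* $Q_n^*(t,\cdot)$ is $\pi_{n+1}$ conditioned on $\varrho=t$. It selects edges according to the average likelihood utility of Dinh et al. Its weight has the form $g_n\circ\varrho$, where

$$\pi_n(g_n)=1,\qquad (g_n\pi_n)Q_n^*=\pi_{n+1}. \tag{2.1}$$

**Definition 2.1.** An *$r$-local move* is a $\pi_n$-reversible Markov kernel with nonnegative spectrum whose input and output become the same forest after at most $r$ edges are deleted from each. The forests must agree in leaf labels and branch lengths.

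Lazy Metropolis kernels for nearest neighbor interchange, subtree prune and regraft, and single branch lengths are examples. The moves in step 3 may differ from one another, depend on the data, and concentrate near the new taxon. They are specified before the particles are drawn.

## 3 The number of moves needed by online phylogenetic SMC

The first result uses the $10$-local move $P_n$ constructed in Section 4.

**Theorem 3.1 (Sufficiency).** *Let $0<\delta<1/2$, $K\ge1$ and $n_0\ge C\log(K/\delta)$. Run OPSMC with the exact proposal and*

$$m_n\ge C\delta^{-2}\sqrt{n\log(Kn/\delta)}$$

*applications of $P_n$. For every stream and every $n\ge n_0$, the law of each particle is within total variation distance $\delta$ of $\pi_n$.*

Independent runs with $K=1$ thus supply independent approximate posterior samples.

**Theorem 3.2 (Necessity).** *For each $r\ge1$ there is $c>0$ such that the following holds for every stream. Let $n\ge n_0$ and $m\ge1$. Suppose that generations $n+1,\dots,2n$ each use at most $m$ moves, all $r$-local, and that*

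$$H:=cn/m^2\ge\log(Kn).$$

*Then there are an integer $\tau\le n/m$ and a set $A\subset\mathcal T_{n+\tau}$ with $\pi_{n+\tau}(A)\ge1-e^{-H}$ such that each of the following holds with probability at least $1-e^{-H}$.*

*(a) For any choice of proposals, $\Lambda_j<e^{-H}$ for some $j\in[n,n+\tau]$.*

*(b) For the exact proposal, either $\Lambda_n<e^{-H}$, or no particle of generation $n+\tau$ belongs to $A$ and all $\tau$ intervening updates have ESS at least $0.99K$.*

The first alternative in (b) is impossible when $n=n_0$. To see the threshold, use the exact proposal, let $K$ be at most polynomial in $n_0$, and apply $P_n$ exactly $\lceil n^\alpha\rceil$ times. As $n_0\to\infty$, the largest total variation error over the run tends to zero if $\alpha>1/2$, and to one if $\alpha<1/2$.

**Theorem 3.3 (Necessity for topologies).** *For Lebesgue-almost every probability vector $p$ on $\mathcal A$, and almost every IID stream with law $p$, Theorem 3.2 has the following stronger form for all sufficiently large $n$, with $c$ depending also on $p$.*

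- *Membership in $A$ depends only on the topology.*
- *The $m$ moves need only be $r$-local when branch lengths are ignored.*
- *Any number of posterior-invariant kernels that preserve the topology may be inserted between them.*

## 4 A cluster representation of the posterior

We split each transition into a part that forgets the parent sequence and a remainder. This combines the splitting of Nummelin (1978) with the cluster construction of Swendsen and Wang (1987). Here the clusters will be used to resample the tree itself.

Define constants $\kappa,w_{ab}$ and probability densities $q_0,q_{ab}$ by

$$\kappa q_0(l)=\tfrac12\lambda e^{-\lambda l}\min_{a,b}\frac{G_l(a,b)}{\omega(b)},\qquad 
\lambda e^{-\lambda l}\frac{G_l(a,b)}{\omega(b)}=\kappa\big(q_0(l)+w_{ab}q_{ab}(l)\big).$$

Then $q_0\le w_{ab}q_{ab}$, so $w_{ab}\ge1$. Also $W(a,b)=\kappa\,\omega(b)(1+w_{ab})$. Put $w=\max w_{ab}$. Each of these densities is at most $Ce^{-\lambda l}$, and is at least $ce^{-\lambda l}$ for $l\ge1$.

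Number the $n-1$ internal nodes and give each two ordered *slots*. A *wiring* $\sigma$ assigns distinct child nodes to the $2n-2$ slots without creating a cycle. The remaining node is the root. Every topology has $2^{n-1}(n-1)!$ wirings. We index branch lengths by the slots and by the stem $s_0$.

Give each node $u$ a sequence $a_u$, equal to the observed sequence at a leaf. Mark each slot as *open* or *bonded*. A *bond* is a pair $e=(s,\sigma(s))$ with $s$ bonded. We write $w_e,q_e$ for $w_{ab},q_{ab}$, where $a,b$ are the sequences at its parent and child. Let $\mathbb P$ have density proportional to

$$e^{-\lambda l_{s_0}}\prod_u\omega(a_u)\prod_{s\text{ open}}q_0(l_s)\prod_{\text{bonds }e=(s,u)}w_eq_e(l_s). \tag{4.1}$$

Summing over marks and internal sequences shows that the resulting tree $T$ has law $\pi_n$.

The *configuration* $B$ consists of the node sequences and the bonds. If it has $k$ open slots, its bonds form $k+1$ rooted *clusters*. Given $B$, the wiring is uniform among those containing the bonds, and the lengths are independent of it and of each other.

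### 4.1 A local Markov transition kernel

We encode the wiring by a variant of the code of Foata and Fuchs (1970). Call a cluster *terminal* if it has no open slot. Fix a bijection $\iota$ from the open slots and an extra symbol $\infty$ to the clusters, such that each nonterminal cluster is the image of one of its own slots.

A *code* consists of an ordering $s_1,\dots,s_k$ of the open slots and a permutation of the terminal clusters. For each nonterminal cluster, exchange the values of $\iota$ at that cluster's preimage and at its earliest slot. Then apply the permutation of terminal clusters, and call the resulting map $\iota'$. With $s_{k+1}=\infty$, hang cluster $\iota'(s_i)$ from $s_{i-1}$ for $1\le i\le k+1$.

The next two results are proved in the Appendix.

**Lemma 4.1.** *Exactly $k!$ wirings contain the bonds of $B$, and a uniform code produces a uniform one. A transposition in either part of the code changes the children of at most ten of $s_0,\dots,s_k$.*

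**Proposition 4.2.** *Every $f\in L^2(\pi_n)$ satisfies $\operatorname{Var}f(T)\le C\,\mathbb E\operatorname{Var}(f(T)\mid B)$.*

To define $P_n$, draw the configuration, the code and the indexed lengths from their conditional law given $T$. With probability $1/2$, do nothing. Otherwise choose one of three operations uniformly:

- transpose two independently and uniformly chosen entries of the ordering;
- do the same for the permutation of terminal clusters;
- redraw one uniformly chosen length from its law given $B$.

Return the resulting tree.

**Theorem 4.3.** *The kernel $P_n$ is a $10$-local move with spectral gap at least $c/n$. Every $r$-local move has spectral gap at most $Cr^2/n$.*

*Proof.* The update given $B$ is lazy and reversible. Hence $P_n$ is reversible with nonnegative spectrum, and Lemma 4.1 gives locality.

Given $B$, the two parts of the code and all lengths are independent. Random transpositions on $k\ge2$ objects have gap $2/k$ (Diaconis and Shahshahani, 1981). The update given $B$ therefore has gap at least $1/(12n)$, and

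$$\mathbb E\operatorname{Var}(f\mid B)\le12n\langle f,(I-P_n)f\rangle .$$

Proposition 4.2 gives the lower bound on the gap.

For the upper bound, count the edges longer than $1$. This statistic has variance at least $cn$, as is seen by conditioning on $B$. An $r$-local move changes it by at most $r$. ∎

### 4.2 Additive statistics

The *motif* of an internal node records its sequence, the sequences of its two children, and which children are leaves. Let $Y_\mu$ count the nodes with motif $\mu$. A statistic is *additive* if it has the form

$$\Phi=\phi_0(a_{\rm root},l_{s_0})+\sum_{v\text{ internal}}\phi(\mu_v,l_{v1},l_{v2}),$$

where $l_{v1},l_{v2}$ are the lengths below $v$, $|\phi_0|\le2(1+l_{s_0})$ and $|\phi|\le2(1+l_{v1}+l_{v2})$.

Given $\sigma$ and the sequences, the lengths are independent. An edge from $a$ to $b$ has length density

$$\lambda e^{-\lambda l}G_l(a,b)/W(a,b). \tag{4.2}$$

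The following lemma is also proved in the Appendix.

**Lemma 4.4.** *(i) There are functions $y_\mu$, real analytic on the closed probability simplex, such that $\mathbb EY_\mu=ny_\mu(p_n)+O(\sqrt n)$. For a motif with sequences $a,b_1,b_2$,*

$$y_\mu(\omega)=\tfrac14\,\omega(a)W(a,b_1)W(a,b_2).$$

*(ii) If $\Phi$ is additive, then for $0\le x\le n$,*

$$\mathbb P\big(|\mathbb E[\Phi\mid T]-\mathbb E\Phi|>x\big)\le Ce^{-cx^2/n}.$$

## 5 The effect of attaching a new sequence

The exact weights vary by only about $n^{-1/2}$. They nevertheless correct a bias of constant size in certain statistics at every arrival. We establish both facts in this section.

Prior densities cancel when an edge is subdivided. Thus, under $Q_n^*(T,\cdot)$, the attachment point $x$ and pendant length $y$ have density proportional to

$$\lambda e^{-\lambda y}\,\mathbb E\big[G_y(a_x,\psi_{n+1})\mid T\big], \tag{5.1}$$

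where $a_x$ is the ancestral sequence at $x$. The integral of (5.1) is proportional to $g_n(T)$. For an edge $e$, put

$$\gamma_e(\psi)=\int_e\mathbb E\big[W(a_x,\psi)\mid T,\text{ node sequences}\big]\,dx,\qquad \Gamma_\psi=\sum_e\gamma_e(\psi).$$

We have $W_{\min}l_e\le\gamma_e(\psi)\le l_e$ and $\sum_\psi\gamma_e(\psi)=l_e$. By the Markov property, $\Gamma_\psi$ is additive. Moreover, $\mathbb E\Gamma_\psi\ge cn$, and $g_n=\mathbb E[\Gamma_\psi\mid T]/\mathbb E\Gamma_\psi$ for $\psi=\psi_{n+1}$. Lemma 4.4 gives

$$\pi_n(|g_n-1|>x)\le Ce^{-cx^2n},\qquad 0\le x\le1. \tag{5.2}$$

**Definition 5.1.** Let $F$ be an additive statistic that depends only on the tree and changes by at most $2$ under attachment. Write $D_j=Q_j^*F-F$. We say that $F$ *lags at $n$ with rate $\beta\in(0,1]$* if there are numbers $d_j$, for $n\le j<2n$, such that $\pi_j(D_j>d_j)\le Ce^{-cn}$ and

$$\sum_{j=n}^{n+\tau-1}d_j\le\pi_{n+\tau}(F)-\pi_n(F)-3\beta\tau\qquad\text{whenever }\sqrt{n\log n}\le\tau\le n. \tag{5.3}$$

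**Lemma 5.2.** *For a sufficiently large constant $\ell$, the number $F$ of edges longer than $\ell$ lags at all large $n$, with rate and constants independent of the stream.*

*Proof.* By (4.2) and Lemma 4.4, the following hold outside a set of exponentially small $\pi_j$-measure:

- the total length $L$ lies in $[cj,Cj]$;
- at least $cje^{-\lambda\ell}$ edges have length in $(\ell,\ell+1]$;
- $\sum_e(l_e-2\ell)_+\le Cje^{-\lambda\ell}$.

The constants in these three bounds do not depend on $\ell\ge1$.

By (5.1), the density of the attachment point lies between $W_{\min}/L$ and $1/(W_{\min}L)$. The pendant edge is longer than $\ell$ with probability at most $e^{-\lambda\ell}/W_{\min}$. Subdividing an edge increases $F$ on a set of positions of length $(l_e-2\ell)_+$. If $\ell<l_e\le\ell+1$, it decreases $F$ on a set of length at least $\ell-1$. Consequently, outside the exceptional set,

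$$D_j\le(C-c\ell)e^{-\lambda\ell}.$$

Apart from a constant contribution of the stem, $\pi_j(F)$ is a linear combination of the $\mathbb EY_\mu$ with coefficients at most $Ce^{-\lambda\ell}$. The functions $y_\mu$ are Lipschitz, so

$$|\pi_{n+\tau}(F)-\pi_n(F)|\le Ce^{-\lambda\ell}(\tau+\sqrt n).$$

Taking $\ell$ large proves (5.3). ∎

A *mismatched cherry* is a pair of sibling leaves with different sequences.

**Lemma 5.3.** *Let $F$ count mismatched cherries. For almost every $p$ and almost every IID stream with law $p$, either $F$ or $-F$ lags at all large $n$. The rate and constants may depend on $p$.*

*Proof.* Let $b_e$ be the leaf sequence of a pendant edge $e$, and define the additive statistic

$$\Phi_\psi=\sum_{e\text{ pendant}}\gamma_e(\psi)\big(\mathbf 1\{\psi\ne b_e\}-\mathbf 1\{e\text{ belongs to a mismatched cherry}\}\big).$$

Then $D_j=\mathbb E[\Phi_\psi\mid T]/\mathbb E[\Gamma_\psi\mid T]$ for $\psi=\psi_{j+1}$. By Lemma 4.4, the means of $F,\Phi_\psi,\Gamma_\psi$ equal $j$ times analytic functions $\hat F,\hat\Phi_\psi,\hat\Gamma_\psi$ of $p_j$, up to $O(\sqrt j)$. Also $\hat\Gamma_\psi\ge c$. Hence

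$$b(p)=\hat F(p)-\sum_\psi p(\psi)\,\hat\Phi_\psi(p)/\hat\Gamma_\psi(p)$$

is analytic. We show that $b(\omega)>0$.

Put $\chi(s)=1-\sum_a\omega(a)G_s(a,a)$. The spectral decomposition of the reversible chain shows that $\chi$ is strictly increasing. Let $Z_k$ be a sum of $k$ independent $\mathrm{Exp}(\lambda)$ variables.

By Lemma 4.4(i) and (4.2), a typical internal node at $p=\omega$ has a stationary sequence, which evolves along two independent $\mathrm{Exp}(\lambda)$ branches. Each child is independently a leaf with probability $1/2$. Therefore

$$\hat F(\omega)=\tfrac14\mathbb E\chi(Z_2),\qquad \hat\Gamma_\psi(\omega)=2\omega(\psi)/\lambda,$$

and

$$\sum_\psi\hat\Phi_\psi(\omega)=\int_0^\infty e^{-\lambda x}\,\mathbb E\chi(x+Z_1)\,dx-\tfrac14\mathbb E[Z_2\chi(Z_2)]
=\frac{\mathbb E\chi(Z_2)}{\lambda}-\frac{\mathbb E\chi(Z_3)}{2\lambda}.$$

It follows that $b(\omega)=\frac14(\mathbb E\chi(Z_3)-\mathbb E\chi(Z_2))>0$. The zero set of $b$ is thus Lebesgue-null.

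Fix $p$ outside this set. Replacing $F$ by $-F$ if necessary, assume $b(p)>0$. Take

$$\beta=\min(1,b(p)/5),\qquad d_j=\hat\Phi_{\psi_{j+1}}(p)/\hat\Gamma_{\psi_{j+1}}(p)+\beta.$$

Almost surely $p_j\to p$, so Lemma 4.4 gives the required bound on $\pi_j(D_j>d_j)$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical laws in the windows of (5.3) almost surely converge uniformly to $p$. Hence $\sum d_j=\tau(\hat F(p)-b(p)+\beta+o(1))$. Euler's identity for the degree-one homogeneous extension of $\hat F$ gives

$$\pi_{n+\tau}(F)-\pi_n(F)=\tau\big(\hat F(p)+o(1)\big)+O(\sqrt n).$$

Since $\sqrt n=o(\tau)$, this proves (5.3). ∎

## 6 Long-run accuracy of online phylogenetic SMC

### 6.1 Above the threshold

*Proof of Theorem 3.1.* Like Marion et al. (2023), we follow the marginal law of one particle on a good event. Put

$$\varepsilon_n=C_1\sqrt{\log(Kn/\delta)/n},\qquad \mathcal G_n=\{|g_n-1|\le\varepsilon_n\}.$$

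By (5.2), we can choose $C_1$ so that $\pi_n(\mathcal G_n^c)\le(\delta/(Kn))^8$. The assumption on $n_0$ ensures $\varepsilon_n\le1/8$.

Let $E_n$ be the event that, for every $n_0\le j<n$, all particles of generation $j$ lie in $\mathcal G_j$. Let $f_n$ be the density, relative to $\pi_n$, of the subprobability law of one particle on $E_n$. We prove by induction that $\|f_n\|^2\le1+\alpha$, where $\alpha=\delta^2/2$. Initially $f_{n_0}=1$.

On $E_{n+1}$ the average weight is at least $1-\varepsilon_n$. By (2.1), the corresponding density $f'$ just after resampling satisfies

$$0\le f'\le(1-\varepsilon_n)^{-1}(f_n\mathbf 1_{\mathcal G_n})\circ\varrho .$$

Hence

$$\|f'\|^2\le\frac{1+\varepsilon_n}{(1-\varepsilon_n)^2}\|f_n\|^2\le(1+4\varepsilon_n)(1+\alpha)\le1+\alpha+8\varepsilon_n.$$

By Theorem 4.3 and the choice of $m_{n+1}$, the moves multiply the variance of this density by at most

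$$\rho=(1-c/n)^{2m_{n+1}}\le(1+8\varepsilon_n/\alpha)^{-1}.$$

Its mean is at most one. Thus $\|f_{n+1}\|^2\le1+\rho(\alpha+8\varepsilon_n)\le1+\alpha$, completing the induction.

The Cauchy–Schwarz inequality now gives

$$\Pr(E_n^c)\le\sum_{j\ge2}\sqrt2\,K\big(\delta/(Kj)\big)^4\le\delta^2/4.$$

Therefore $\|f_n-1\|^2\le\alpha+2\Pr(E_n^c)\le\delta^2$. The law of the particle dominates $f_n\pi_n$, so its total variation distance from $\pi_n$ is at most $\pi_n((1-f_n)_+)\le\delta$. ∎

### 6.2 Below the threshold

Over $\tau$ arrivals, a lagging statistic falls behind by order $\tau$. Near equilibrium, reversible moves displace it by only about $\sqrt{m\tau}$. We quantify this through the exponential perturbation method of Davies (1987), and then control the effect of selection.

**Lemma 6.1.** *Let $P$ be reversible with nonnegative spectrum, and suppose that it changes $F$ by at most $r$. For $0\le\theta\le1/r$, the kernel $P^\theta(t,dt')=P(t,dt')e^{\theta(F(t')-F(t))}$ has operator norm at most $1+2r^2\theta^2$.*

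*Proof.* The kernel $J(t,dt')=P(t,dt')(F(t')-F(t))$ is antisymmetric and has norm at most $r$. Also $\|P^\theta-P-\theta J\|\le r^2\theta^2$. Since $\langle f,Jf\rangle=0$,

$$2\theta\langle Pf,Jf\rangle\le\|(I-P)f\|^2+r^2\theta^2\|f\|^2.$$

Nonnegativity of the spectrum gives $\|Pf\|^2+\|(I-P)f\|^2\le\|f\|^2$. Thus $\|P+\theta J\|^2\le1+2r^2\theta^2$, and the claim follows. ∎

*Proof of Theorems 3.2 and 3.3.* Take the lagging statistic $F$ from Lemma 5.2 or Lemma 5.3, respectively. Each counted move changes $F$ by at most $r$. Constants in this proof may depend on $r$, and on $p$ in the second case. Set

$$\theta=\frac{\beta}{20r^2m},\qquad \xi=\frac{\beta^2}{200r^2m},$$

and, for $\tau\le n$, define

$$\mathcal G_j=\{|g_j-1|\le\xi,\ D_j\le d_j\},\qquad A_j=\{|F-\pi_j(F)|\le\beta\tau\}.$$

By (5.2), Definition 5.1 and Lemma 4.4, there is $c_0\in(0,1)$ such that, throughout the window,

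$$\pi_j(\mathcal G_j^c)\le Ce^{-c_0\xi^2n},\qquad \pi_j(A_j^c)\le Ce^{-c_0\tau^2/n}. \tag{6.1}$$

Choose $\tau=\lfloor c_0\xi n/4\rfloor$ and $A=A_{n+\tau}$. If the constant in $H$ is small enough, the hypothesis $H\ge\log(Kn)$ forces $n$ to be large and $\sqrt{n\log n}\le\tau\le n/m$. The quantities $\xi^2n$, $\xi\tau$ and $\tau^2/n$ all have order $n/m^2$. In particular, $\pi_{n+\tau}(A)\ge1-e^{-H}$.

*Ancestral lines.* Let $\mathbb M_j$ be the measure on paths $(t_n,\dots,t_j)$ that starts from $\pi_n$ and, at step $i$, applies $g_iQ_i^*$ followed by the prescribed moves. Its last marginal is $\pi_j$.

For any proposals, the empirical measure of the ancestral lines at generation $j$, multiplied by $\Lambda_j$, has expectation $\mathbb M_j$. This is the standard unbiasedness identity (Del Moral, 2004). It follows by induction, because multiplying by the average weight cancels the resampling denominator. Hence, for any path set $\mathcal S$ and $u>0$,

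$$\Pr(\Lambda_j\ge u,\ \text{some ancestral line lies in }\mathcal S)\le K\,\mathbb M_j(\mathcal S)/u. \tag{6.2}$$

*Paths that keep up.* Let $\mathcal S$ consist of the paths with $t_n\in A_n$, $t_{n+\tau}\in A$, and $t_j\in\mathcal G_j$ for $n\le j<n+\tau$. Tilt every kernel by $e^{\theta(F(t')-F(t))}$.

Consider the tilted kernel $\mathbf 1_{\mathcal G_j}g_jQ_j^*$ as an operator from $L^2(\pi_{j+1})$ to $L^2(\pi_j)$. By Cauchy–Schwarz and (2.1), its squared norm is at most

$$\sup_{t\in\mathcal G_j}g_j(t)\int Q_j^*(t,dt')e^{2\theta(F(t')-F(t))}\le\exp(\xi+2\theta d_j+16\theta^2).$$

Lemma 6.1 bounds the tilted moves. The additional kernels allowed in Theorem 3.3 do not change $F$ and have norm one.

On $\mathcal S$, the total increment of $F$ is at least $\pi_{n+\tau}(F)-\pi_n(F)-2\beta\tau$. Multiplying the operator norms and using (5.3), we obtain

$$\mathbb M_{n+\tau}(\mathcal S)\le\exp\big\{\tau(-\theta\beta+\xi/2+10r^2m\theta^2)\big\}\le e^{-4\xi\tau}. \tag{6.3}$$

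*Part (a).* At least one of four events must occur:

1. a particle of generation $n$ lies outside $A_n$;
2. a particle of some generation $j\in[n,n+\tau)$ lies outside $\mathcal G_j$;
3. an ancestral line lies in $\mathcal S$;
4. a particle of generation $n+\tau$ lies outside $A$.

By (6.1)–(6.3), the probability that $\Lambda_j\ge e^{-H}$ throughout $[n,n+\tau]$ is therefore at most

$$CKe^H\big(e^{-c_0\tau^2/n}+\tau e^{-c_0\xi^2n}+e^{-4\xi\tau}\big).$$

*Part (b).* Suppose $\Lambda_n\ge e^{-H}$. With the exact proposal, the average weight is at least $1-\xi$ while all particles lie in $\mathcal G_j$. Thus $\Lambda_j\ge e^{-H-2\xi\tau}$ up to and including the first generation at which event 2 occurs. If it never occurs, this bound holds up to generation $n+\tau$.

The probability that $\Lambda_n\ge e^{-H}$ and one of events 1–3 occurs is consequently at most

$$CKe^H\big(e^{-c_0\tau^2/n}+\tau e^{2\xi\tau-c_0\xi^2n}+e^{-2\xi\tau}\big).$$

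If none of these events occurs, no final particle lies in $A$. All intervening weights then lie in $[1-\xi,1+\xi]$, and $\xi\le1/200$ gives the ESS bound.

Finally, $2\xi\tau\le c_0\xi^2n/2$ and $Kn\le e^H$. Both probability bounds are thus at most $C\exp(2H-c'n/m^2)$, where $c'>0$ does not depend on the constant in $H$. Taking that constant small makes them at most $e^{-H}$. ∎

## 7 Discussion

In this model, particles are a poor substitute for Markov moves. One particle with $O(\sqrt{n\log n})$ moves per arrival follows the posterior indefinitely. Polynomially many particles can reduce that number of moves by at most a logarithmic factor. Below the threshold, the weights stay nearly uniform while the whole population drifts away, so the ESS alone cannot certify an online analysis.

The results have several limits. We have not tracked the dependence on sequence length, and the constants may be very large for long alignments. We count moves rather than arithmetic operations; as defined, both $P_n$ and the exact proposal require a pass through the tree. The proof of Theorem 3.1 applies to any reversible kernel with nonnegative spectrum and gap at least $c/n$, but we have established this gap only for $P_n$.

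The lower bounds do not cover nonreversible or global topological moves, other weighting schemes, or coalescent priors. The last case is of particular interest. A coalescent prior is preserved by deleting a taxon, whereas a prior with IID exponential lengths is not. The lag found in Section 5 suggests that this difference can affect the cost of online inference.

## 8 Appendix

### 8.1 The code

*Proof of Lemma 4.1.* Each nonterminal cluster hangs from the slot immediately before its earliest slot. The construction therefore has no cycles.

Call the placement of the nonterminal clusters the *skeleton*. If there are $j$ terminal clusters, a skeleton leaves $j$ of $s_0,\dots,s_k$ unfilled and extends to $j!$ wirings. We show that it also arises from exactly $j!$ orderings.

Choose an order of the unfilled slots. For each in turn, list the slots not yet listed on the path from the stem to it. A filled slot is then followed by the earliest slot of its child cluster, so this ordering produces the given skeleton.

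Conversely, cut any ordering with this skeleton after each unfilled slot. Each piece is a descending path, and every slot occurs after its ancestors. The ordering is therefore obtained by the procedure just described.

The number of wirings thus equals the number $k!$ of orderings, and the skeleton of a uniform ordering is uniform. The independent permutation then places the terminal clusters uniformly.

A transposition in the ordering changes the successors of at most four slots. It changes the earliest slots of at most two clusters, and each such change alters at most three values of $\iota'$. At most ten children change in total. A transposition of terminal clusters changes two. ∎

### 8.2 Counting configurations

From now on we also allow configurations with cycles. Their bonds may form any partial injection from slots to nodes. For a configuration with $k$ open slots, define

$$\nu(B)\propto k!\prod_u\omega(a_u)\prod_{e\in B}w_e,$$

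normalized so that the acyclic configurations have total weight one. By Lemma 4.1, the restriction of $\nu$ to these configurations is the law of $B$ under $\mathbb P$. For any bond $e$ that can be added to $B$,

$$\nu(B+e)=w_e\,\nu(B)/k. \tag{8.1}$$

**Lemma 8.1.** *Fix $B_0$. The configurations that yield $B_0$ when one bond is deleted from each of some of their cycles have total weight at most $e^w\nu(B_0)$. In particular, $\nu$ has total mass at most $e^w$.*

*Proof.* A deleted bond is determined by its slot, since its child is found by following parents from that slot. If $B_0$ has $k$ open slots, the ratio of weights is therefore at most

$$\sum_j\binom kj w^j\frac{(k-j)!}{k!}\le e^w. \qquad ∎$$

Let $N_a$ count the internal nodes with sequence $a$, and let $M_{ab}$ count the bonds from $a$ to $b$. With $n_b=np_n(b)$, the numbers of open slots and of nodes without a parent bond, by sequence, are

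$$R_a=2N_a-\sum_bM_{ab},\qquad U_b=N_b+n_b-\sum_aM_{ab}.$$

Drop one coordinate $N_{a_0}$, and write $z\in\mathbb Z^d$ for the remaining counts $(N,M)$. The weight $\nu$ is constant on the *fiber* of configurations with counts $z$. The total weight of the fiber is

$$\nu(z)\propto k!\prod_a\frac{\omega(a)^{N_a}(2N_a)!\,(N_a+n_a)!}{N_a!\,R_a!\,U_a!}\prod_{a,b}\frac{w_{ab}^{M_{ab}}}{M_{ab}!}. \tag{8.2}$$

For a scaled vector $x\in\mathbb R^d$ and a probability vector $p$, we use the same letters, with $\sum N_a=1$ and with $p(b)$ replacing $n_b$. Then $\sum R_a=\sum U_b$. At $x=z/n$ and $p=p_n$, the scaled quantities equal the counts divided by $n$, up to an excess of at most $2/n$.

Let $\mathcal K_\varepsilon(p)$ be the polytope on which all scaled $M_{ab},R_a,U_b$ are at least $\varepsilon$. Put $\mathcal Z_\varepsilon=\mathbb Z^d\cap n\mathcal K_\varepsilon(p_n)$.

**Lemma 8.2.** *There is $\varepsilon>0$ such that, for large $n$, some event $\mathcal R$ determined by $T$ satisfies*

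$$\mathbb P(\mathcal R^c\mid B)\le e^{-cn},\qquad \mathbb P(z\notin\mathcal Z_{3\varepsilon}\mid T)\le e^{-cn}\ \text{ on }\mathcal R.$$

*Proof.* There are $n-2$ edges between internal nodes. By a fixed greedy rule, select at least $(n-2)/13$ of them so that no two share an endpoint or are joined by an edge. Call a selected edge *soft* if all edges meeting its endpoints have length at least one.

Given $B$ and $\sigma$, the selected edges are independently soft, each with probability at least $c$. Let $\mathcal R$ be the event that at least $c'n$ are soft, for a small constant $c'$. A Chernoff bound gives the first claim.

Next condition on $T$, on $\sigma$, and on all sequences except those at the endpoints of soft edges. The triples consisting of the two endpoint sequences and the mark of a soft edge are then independent. By (4.1), each value of a triple has probability at least $c$. The value $(a,b,\text{bonded})$ contributes to $M_{ab}$, while $(a,b,\text{open})$ contributes to $R_a$ and $U_b$. Another Chernoff bound gives the second claim. ∎

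Fix this $\varepsilon$. Write $z\sim z'$ for lattice neighbors.

**Lemma 8.3.** *The following hold for large $n$.*

*(i) Neighbors in $\mathcal Z_\varepsilon$ have comparable weights, and every function $\varphi$ satisfies*

$$\inf_{\zeta\in\mathbb R}\sum_{z\in\mathcal Z_{3\varepsilon}}\nu(z)(\varphi(z)-\zeta)^2\le Cn\sum_{z\sim z'\text{ in }\mathcal Z_\varepsilon}\nu(z)(\varphi(z)-\varphi(z'))^2 .$$

*(ii) There is an analytic function $x^*(p)\in\mathcal K_{2\varepsilon}(p)$ on the closed simplex such that, for $u\ge0$,*

$$\nu\big(z\in\mathcal Z_{3\varepsilon},\ |z-nx^*(p_n)|>u\sqrt n\big)\le Ce^{-cu^2}.$$

*At $p=\omega$, its coordinates are $N_a=\omega(a)$ and $M_{ab}=2\kappa\,\omega(a)\omega(b)w_{ab}$.*

*Proof.* With $\eta(s)=s\log s$, define

$$\begin{aligned}\Psi_p(x)={}&\sum_a\Big[\eta(2N_a)-\eta(R_a)-\sum_b\eta(M_{ab})\Big]+\Big[\eta\Big(\sum_bU_b\Big)-\sum_b\eta(U_b)\Big]\\&+\sum_b\big[\eta(N_b+p(b))-\eta(N_b)\big]+\sum_aN_a\log\omega(a)+\sum_{a,b}M_{ab}\log w_{ab}.\end{aligned}$$

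Apply Stirling's formula to (8.2). On $\mathcal Z_\varepsilon$, the weight $\nu(z)$ is within constant factors of $\exp(n\Psi_{p_n}(z/n))$ times a quantity independent of $z$. The gradient of $\Psi_p$ is uniformly bounded on $\mathcal K_\varepsilon(p)$. Neighbors therefore have comparable weights.

*Strong concavity.* Each bracket is concave. For the first two types, this follows from

$$\frac{(\sum_i\dot y_i)^2}{\sum_i y_i}\le\sum_i\frac{\dot y_i^2}{y_i},$$

where equality requires $\dot y$ to be proportional to $y$. Thus a direction in which the Hessian vanishes must satisfy

$$\dot N_a=\alpha_aN_a,\quad \dot M_{ab}=\alpha_aM_{ab},\quad \dot R_a=\alpha_aR_a,\quad \dot U_b=\bar\alpha U_b,$$

where $\bar\alpha=\sum\alpha_aR_a/\sum R_a$. The third bracket forces $\alpha_b=0$ whenever $p(b)>0$. If $p(b)=0$, then

$$\alpha_bN_b=\sum_a\alpha_aM_{ab}+\bar\alpha U_b,\qquad N_b=\sum_aM_{ab}+U_b.$$

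In this case $\alpha_b$ is an average of all the $\alpha_a$ with positive weights. At least one $\alpha_a$ vanishes, so considering $\max|\alpha_a|$ shows that all do. The Hessian is therefore negative definite wherever all $M_{ab},R_a,U_b$ are positive. By compactness, it is at most $-cI$ on $\mathcal K_\varepsilon(p)$, uniformly in $p$.

*Comparison with a density.* Consider the probability density proportional to $\exp(n\Psi_{p_n}(z/n))$ on the convex set $n\mathcal K_{2\varepsilon}(p_n)$. Its logarithm has Hessian at most $-cI/n$. Such a density has Poincaré constant at most $Cn$, and has mass at most $Ce^{-cu^2}$ farther than $u\sqrt n$ from its mode (Brascamp and Lieb, 1976; Bakry and Émery, 1985).

Unit lattice cubes based in $\mathcal Z_{3\varepsilon}$ lie within this convex set. Cubes meeting the set have all their vertices in $\mathcal Z_\varepsilon$. The unnormalized density varies by a bounded factor on each cube.

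Extend $\varphi$ multilinearly on the cubes. By equivalence of norms in fixed dimension, $(\varphi(z)-\zeta)^2$ is at most $C$ times the integral of $(\varphi-\zeta)^2$ over the cube based at $z$. The squared gradient on a cube is at most $C$ times the sum of squared differences along its edges. The continuous Poincaré inequality now gives (i).

The same comparison gives the tail bound in (ii), centered at the mode. By Lemma 8.2, the scaled mode is therefore within $O(n^{-1/2})$ of $\mathcal K_{3\varepsilon}(p_n)$. It is thus a critical point of $\Psi_{p_n}$ in $\mathcal K_{5\varepsilon/2}(p_n)$.

Every $p$ is a limit of empirical distributions, so every $\Psi_p$ has such a critical point $x^*(p)$. It is unique by strict concavity and analytic by the implicit function theorem. This includes boundary values of $p$, since all $N_b$ are positive.

At $p=\omega$, the stated coordinates give $R_a=U_a=2\kappa\,\omega(a)$. The derivative in $M_{ab}$ is

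$$\log\frac{w_{ab}R_aU_b}{M_{ab}\sum_{b'}U_{b'}}=0.$$

The unconstrained derivative in $N_a$ is $\log(2/\kappa^2)$, independently of $a$. Since $\sum N_a$ is fixed, this is the critical point. ∎

### 8.3 The variance inequality

*Proof of Proposition 4.2.* Put $V=\mathbb E\operatorname{Var}(f\mid B)$ and $\bar f(B)=\mathbb E[f\mid B]$. Define

$$\mathcal E^\circ=\sum_{B\text{ acyclic}}\nu(B)\sum_{e\in B}\big(\bar f(B)-\bar f(B-e)\big)^2.$$

*Step 1: $\mathcal E^\circ\le CV$.* Condition on an acyclic $B$ with $k$ open slots. By Lemma 4.1, the child $\sigma(s)$ of an open slot is uniform on $k$ values. For distinct open slots $s,s'$, the pair $(\sigma(s),\sigma(s'))$ is uniform on a $k\times k$ array with one entry removed from each row and column. Functions of these two variables consequently have correlation at most $1/(k-1)$ in absolute value.

Let $f_s=\mathbb E[f\mid B,\sigma(s)]-\bar f(B)$. Conditionally on $B$, we obtain $\operatorname{Var}(\sum f_s)\le2\sum\operatorname{Var}f_s$. Since $\sum\operatorname{Var}f_s=\operatorname{Cov}(f,\sum f_s)$, Cauchy–Schwarz gives $\sum\operatorname{Var}f_s\le2\operatorname{Var}(f\mid B)$.

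For $e=(s,u)$ with $B+e$ acyclic, write $\bar f(B;e)=\mathbb E[f\mid B,\sigma(s)=u]$. By (8.1),

$$\sum_e\nu(B+e)\big(\bar f(B;e)-\bar f(B)\big)^2\le2w\,\nu(B)\operatorname{Var}(f\mid B). \tag{8.3}$$

The laws defining $\bar f(B;e)$ and $\bar f(B+e)$ differ only in the density of $l_s$. It is $q_0$ in the first and $q_e$ in the second. As $q_0\le wq_e$, the squared difference between these means is at most

$$w\operatorname{Var}\big(\mathbb E[f\mid B+e,l_s]\ \big|\ B+e\big).$$

For fixed $B'=B+e$, independence of the lengths bounds the sum of these expressions over $e\in B'$ by $w\operatorname{Var}(f\mid B')$. Together with (8.3), this gives $\mathcal E^\circ\le6wV$.

*Step 2: allowing cycles.* Define $\tilde f(B)$ by deleting an independent uniform bond from each cycle and averaging $\bar f$. Let $\mathcal E$ be the analogue of $\mathcal E^\circ$ for $\tilde f$, summed over all configurations.

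If $e$ is on no cycle, use the same deletions in $B$ and $B-e$. By Jensen's inequality and Lemma 8.1, these terms contribute at most $e^w\mathcal E^\circ$.

If $e$ is on a cycle, cut all other cycles to obtain a configuration $B_1$. We must then compare $\bar f(B_1-e)$ with $\bar f(B_1-e')$, for $e'$ uniform on the remaining cycle. Passing through $B_1-e-e'$ bounds the total contribution by

$$4e^w\sum_{B_1\text{ with one cycle}}\nu(B_1)\sum_{e\ne e'\text{ on the cycle}}\big(\bar f(B_1-e)-\bar f(B_1-e-e')\big)^2.$$

An acyclic $B_0$ with $k$ open slots equals $B_1-e$ in at most $k$ ways. In each, $\nu(B_1)\le w\nu(B_0)/k$. Hence $\mathcal E\le e^w(1+4w)\mathcal E^\circ\le CV$.

*Step 3: variation within fibers.* Assume that $n$ is large, and let $z\in\mathcal Z_\varepsilon$. Write $\mathbb E_z$ and $\operatorname{Var}_z$ for mean and variance under the uniform law on its fiber.

The function $\tilde f$ is invariant under renumbering the internal nodes, so we may fix their sequences. For each sequence $a$, permute the slots whose owner has sequence $a$. Separately permute the nodes with sequence $a$, as targets of bonds. This product of symmetric groups acts transitively on the bond sets with counts $z$. Each factor permutes at least $cn$ objects. The random transposition gap gives

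$$\operatorname{Var}_z\tilde f\le\frac Cn\sum_{\vartheta}\mathbb E_z\big(\tilde f(\vartheta B)-\tilde f(B)\big)^2, \tag{8.4}$$

where $\vartheta$ runs over the transpositions in all factors.

The configurations $B$ and $\vartheta B$ have the same law. They agree after the at most two affected bonds are deleted from each. A given bond is affected by at most $Cn$ transpositions, and a given pair by at most two. Therefore

$$\operatorname{Var}_z\tilde f\le C\,\mathbb E_z\Big[\sum_e\big(\tilde f(B)-\tilde f(B-e)\big)^2+\frac1n\sum_{e\ne e'}\big(\tilde f(B-e)-\tilde f(B-e-e')\big)^2\Big].$$

If $B'$ has $k$ open slots, then (8.1) gives $\sum_e\nu(B'+e)\le w(k+1)\nu(B')\le Cn\,\nu(B')$. Summing over fibers, we conclude that

$$\sum_{z\in\mathcal Z_\varepsilon}\nu(z)\operatorname{Var}_z\tilde f\le C\mathcal E. \tag{8.5}$$

*Step 4: variation between fibers.* Put $\varphi(z)=\mathbb E_z\tilde f$, and consider neighbors $z,z'\in\mathcal Z_\varepsilon$.

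Suppose first that $z'$ has one more bond of type $ab$. Deleting a uniform bond of this type maps the uniform law on its fiber to the uniform law on the fiber of $z$. Hence

$$(\varphi(z')-\varphi(z))^2\le\frac Cn\,\mathbb E_{z'}\sum_e\big(\tilde f(B)-\tilde f(B-e)\big)^2.$$

Otherwise, $z'$ has one more internal node with sequence $b$ and one fewer with sequence $a$. Call an internal node *isolated* if it meets no bond. Let $I_a$ count the isolated nodes with sequence $a$. Then

$$\mathbb E_zI_a=N_a\frac{R_a(R_a-1)}{2N_a(2N_a-1)}\frac{U_a}{N_a+n_a}\ge cn.$$

Applying (8.4) to $I_a$ gives $\operatorname{Var}_zI_a\le Cn$.

Changing the sequence of an isolated node does not change $\tilde f$. Changing it from $a$ to $b$ gives a bijection between the two fibers with such a node distinguished. Thus

$$\frac{\mathbb E_z[\tilde fI_a]}{\mathbb E_zI_a}=\frac{\mathbb E_{z'}[\tilde fI_b]}{\mathbb E_{z'}I_b}.$$

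Bounding the two covariances by Cauchy–Schwarz yields

$$(\varphi(z')-\varphi(z))^2\le\frac Cn\big(\operatorname{Var}_z\tilde f+\operatorname{Var}_{z'}\tilde f\big).$$

Now apply Lemma 8.3(i) and (8.5), and restrict to acyclic configurations. There is a number $\zeta$ such that

$$\mathbb E\big[(\bar f-\zeta)^2;\ z\in\mathcal Z_{3\varepsilon}\big]\le C\mathcal E\le CV.$$

*Step 5: exceptional configurations.* Cover the sample space by the events $\{z\in\mathcal Z_{3\varepsilon}\}$, $\mathcal R\cap\{z\notin\mathcal Z_{3\varepsilon}\}$ and $\mathcal R^c$. On the first and third, use $(f-\zeta)^2\le2(f-\bar f)^2+2(\bar f-\zeta)^2$. On the second, condition on $T$. Lemma 8.2 gives

$$\mathbb E(f-\zeta)^2\le CV+3e^{-cn}\,\mathbb E(f-\zeta)^2.$$

This proves the proposition for large $n$.

Only finitely many values of $n$ and alignments remain. For each, the acyclic configurations are connected by adding or deleting bonds and changing the sequences of isolated nodes. The last operation preserves $\bar f$. Hence $\operatorname{Var}\bar f\le C\mathcal E^\circ$, and Step 1 completes the proof. ∎

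### 8.4 Concentration

*Proof of Lemma 4.4.* Bounded values of $n$ are absorbed in the constants. Say that a variable *concentrates at $x$* if it differs from $x$ by more than $u\sqrt n$ with probability at most $Ce^{-cu^2}$, for all $u\ge0$. When the variable and $x$ are $O(n)$, an exceptional event of probability $Ce^{-cn}$ does not affect this property. By Lemma 8.2, we may thus restrict counts to $\mathcal Z_{3\varepsilon}$.

Let $Y_\mu^\circ$ count the nodes with motif $\mu$ whose two slots are bonded. A transposition from Step 3 changes it by at most two. For such functions on a bounded number of symmetric groups, each on $O(n)$ objects, Maurey's inequality gives concentration at the mean (Maurey, 1979).

Suppose $\mu$ has sequences $a,b_1,b_2$. Put $L_i=n_{b_i}$ if child $i$ is a leaf, and $L_i=N_{b_i}$ otherwise. Sampling without replacement gives

$$\mathbb E_zY_\mu^\circ=N_a\prod_{i=1}^2\frac{M_{ab_i}}{2N_a}\frac{L_i}{N_{b_i}+n_{b_i}}+O(1).$$

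The main term is Lipschitz in $z$ on $n\mathcal K_{2\varepsilon}(p_n)$. Lemmas 8.1 and 8.3(ii) therefore show that, under $\mathbb P$, the count $Y_\mu^\circ$ concentrates at the value of this term at $nx^*(p_n)$.

Given the wiring and the sequences, $Y_\mu^\circ$ is binomial with $Y_\mu$ trials and success probability $\prod_iw_{ab_i}/(1+w_{ab_i})\ge1/4$. By Hoeffding's inequality, $Y_\mu$ concentrates at $ny_\mu(p_n)$, where

$$y_\mu(p)=N_a\prod_{i=1}^2\frac{1+w_{ab_i}}{w_{ab_i}}\,\frac{M_{ab_i}}{2N_a}\,\frac{L_i}{N_{b_i}+p(b_i)}$$

is evaluated in scaled coordinates at $x^*(p)$. This function is analytic. Substituting $x^*(\omega)$ and using $W(a,b)=\kappa\,\omega(b)(1+w_{ab})$ proves (i).

Under the same conditioning, an additive statistic $\Phi$ is a sum of $n$ independent terms with uniformly exponential tails. Its conditional mean is a linear combination of the $Y_\mu$ with bounded coefficients, plus $O(1)$. Consequently,

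$$\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le Ce^{C\theta^2n},\qquad|\theta|\le c.$$

Jensen's inequality transfers this bound to $\mathbb E[\Phi\mid T]$. Markov's inequality, with $|\theta|$ a small multiple of $x/n$, proves (ii). ∎
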